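# The exposure frontier: optimal thresholds and the limits of bias reduction in experiments with network interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Interference bias is often reduced by analyzing only those units whose fraction of treated, or control, neighbors passes a threshold. We determine how much bias any method can remove from a unit- or cluster-randomized experiment. The network is arbitrary, provided that each cluster carries a polynomially small share of the total influence. Every such experiment has an *exposure frontier*: a deterministic vector of unit-specific thresholds that, with high probability, no unit reaches. A vanishing increase in the treatment probability then yields a representative weighted sample of the whole population, essentially at these thresholds.

For heterogeneous $L$-Lipschitz dose-responses, it follows that the minimax root mean squared error for the average treatment effect is $L$ times an optimal transport cost, up to $O(\log\log n/\log n)$. One polynomial-time estimator attains the minimax error, up to a vanishing term, for every modulus of continuity. On some networks it is consistent although the Horvitz-Thompson estimator fails for every choice of thresholds. For general monotone exposure mappings, we obtain a condition for consistent estimation that is necessary and, after a vanishing change of the treatment probability, sufficient.

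## 1 Introduction

In a network experiment, the average treatment effect (ATE) compares treating everyone with treating no one. The experiment realizes neither condition, since most units have neighbors in both arms. A standard remedy is to keep the units that share their arm with at least a fraction $h$ of their neighbors, and to weight them by inverse probabilities. Raising $h$ tends to lower the bias and raise the variance.

Thiyageswaran, McCormick and Brennan (2024) choose $h$ from the data, using a regression slope to approximate the bias. Their guarantees concern bounded-degree graphs and a common, nearly linear dose-response. Their work raises a prior question. Given the graph and the design, how far toward full exposure can an analysis go, and is a thresholded Horvitz-Thompson estimator the way to get there? The question matters most when degrees are large and uneven, because full exposure is then rare and strongly dependent across units.

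We answer it for unit- and cluster-level Bernoulli designs. Suppose an analyst sees the assignment and then selects one unit, under the constraint that all units are equally likely to be selected overall. Let $B$ be the smallest expected shortfall of the selected unit from full exposure, summed over the two arms. We prove that

$$
\inf_{\hat\tau}\ \sup_{L\text{-Lipschitz populations}}\ \mathrm{RMSE}(\hat\tau)\;=\;L\,B+O\!\left(\frac{\log\log n}{\log n}\right).
$$

The definition of $B$ involves a single selected unit and takes no account of variance. The content of the formula is that the variance can always be removed at a vanishing cost in bias, however the exposures are correlated.

The formula follows from a sharp threshold theorem (Theorem 1), which also supplies the estimator. Its thresholds differ across units and depend on the joint law of the exposures. They do not depend on the outcomes. For positive monotone outcomes, the estimator still matches thresholds chosen by an oracle who knows every potential outcome, up to a vanishing term.

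### 1.1 Related Works

Exposure mappings and their Horvitz-Thompson estimators were developed by Aronow and Samii (2017), who give sufficient conditions for consistency. Ugander et al. (2013) and Eckles et al. (2017) combine fractional exposure with cluster randomization. Gao and Ding (2023) ask how to choose the bandwidth for a continuous exposure. Our outcome model is that of Li and Wager (2022) and Park and Wager (2026), with less smoothness. Their estimands are local to the design.

Kandiros et al. (2024, 2026) bound the minimax risk under arbitrary neighborhood interference when the design can be chosen. Karwa and Airoldi (2026) also optimize over designs and estimators for given exposure mappings. Delarue and Lobel (2026) study minimax estimation under Bernoulli assignment on regular graphs, within a restricted class of estimators. Borusyak et al. (2026) optimize designs and instruments for a known exposure model. Smoothness has been used to handle limited overlap without interference (Armstrong and Kolesár, 2021). We know of no earlier result that identifies the unavoidable bias of a given experiment on a general network, over all estimators.

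Our tools are classical. The use of hypercontractivity to exploit small influences goes back to Kahn, Kalai and Linial (1988). Our variance bound adapts the noise sensitivity argument of Benjamini, Kalai and Schramm (1999). Applying it to a Gibbs measure is in the spirit of Chatterjee (2014). We calibrate thresholds by the logit inversion of Berry (1994), a relative of entropic optimal transport (Genevay et al., 2016). The Gaussian analogue of $B$ is a functional of Fernique (1976). When exposures are nearly independent, our cutoff agrees with the one for importance sampling in Chatterjee and Diaconis (2018).

### 1.2 Notation

We write $\operatorname{avg}_i$ for $\frac1n\sum_{i=1}^n$ and set $\eta_n=\log\log n/\log n$. Arms are indexed by $a\in\{0,1\}$ and have probabilities $p_1=p$ and $p_0=1-p$. The constants $c$, $C$ and $n_0$ depend only on the numbers $\nu$ and $\kappa$ in Assumptions 1 and 2.

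## 2 Setup

The population is finite, and the assignment is the only source of randomness. The $n$ units are partitioned into clusters $\mathcal C_1,\dots,\mathcal C_m$, which are treated independently with probability $p$. Singleton clusters give unit-level randomization.

Unit $i$ has treatment $z_i$ and exposure $e_i=\sum_j w_{ij}z_j$, where $w_{ij}\ge0$ and $\sum_jw_{ij}=1$. Equal weights on the neighbors of $i$ give the treated fraction. We observe $Y_i=y_i(z_i,e_i)$ and wish to estimate

$$
\tau=\operatorname{avg}_i\,[\,y_i(1,1)-y_i(0,0)\,].
$$

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$. Every modulus is subadditive. Let $\mathcal Y(\omega)$ consist of the populations with

$$
|y_i(a,e)|\le1,\qquad |y_i(a,e)-y_i(a,e')|\le\omega(|e-e'|)\qquad\text{for all }i,a,e,e'.
$$

The *Lipschitz case* is $\omega(u)=L\min(u,1)$ with $0<L\le1$. The minimax error is

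$$
R(\omega)=\inf_{\hat\tau}\sup_{y\in\mathcal Y(\omega)}\mathrm{RMSE}(\hat\tau),\qquad \mathrm{RMSE}(\hat\tau)=\big(\mathbb E(\hat\tau-\tau)^2\big)^{1/2}.
$$

The infimum ranges over all estimators, including those that select thresholds from the data.

We allow the Horvitz-Thompson estimator a separate threshold $h_i^a\in[0,1]$ for each unit and arm:

$$
\hat\tau^{\rm HT}_h=\operatorname{avg}_i\,(f_i^1-f_i^0)Y_i,\qquad
f_i^a=\frac{\mathbf 1\{z_i=a,\ |e_i-a|\le1-h_i^a\}}{\mathbb P\{z_i=a,\ |e_i-a|\le1-h_i^a\}}.
$$

Closeness to full exposure is measured by the *fractional scores*

$$
x_i^1=z_ie_i,\qquad x_i^0=(1-z_i)(1-e_i).
$$

Define the transport cost

$$
B_a(t)=\min\ \mathbb E\,[\,1-x_I^a(Z)\,].
$$

The minimum is over joint laws of $(I,Z)$ under which $I$ is a uniform unit and $Z$ puts the clusters in arm $a$ independently with probability $t$. Finally, set

$$
B(s)=B_1(p_1+s)+B_0(p_0+s).
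$$

The quantity $B$ of the introduction is $B(0)$.

### 2.1 Toy examples: regular graphs and graphs with hubs

When neighborhoods overlap little, it suffices to threshold each unit at an exposure probability slightly above $1/n$. In this subsection $p$ and $\omega$ are fixed and $n\to\infty$.

**Proposition 1 (Little overlap).**

(i) *Suppose that each unit's closed neighborhood shares a cluster with those of at most $\Delta=n^{o(1)}$ units, itself included. Let $h_i^a$ be the largest number with $\mathbb P\{x_i^a\ge h_i^a\}\ge\Delta(\log n)/n$. Then both $R(\omega)$ and the worst-case RMSE of $\hat\tau_h^{\rm HT}$ equal*

$$
\sum_a\operatorname{avg}_i\omega(1-h_i^a)+o(1).
$$

(ii) *Under unit-level randomization on any $d$-regular graph,*

$$
R(\omega)=\omega(1-e_+)+\omega(e_-)+o(1),\qquad [e_-,e_+]=\{e\in[0,1]:d\,\mathrm{KL}(e\,\|\,p)\le\log n\},
$$

*where $\mathrm{KL}$ is the Bernoulli relative entropy.*

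For $p=1/2$ and $\omega\not\equiv0$, the ATE is therefore consistently estimable on regular graphs exactly when $\limsup d/\log_2n\le1$.

Hubs change the picture. Define a *block* to have $4d$ hubs and, for each set of $d$ hubs, one follower adjacent to exactly those hubs. Take $M$ disjoint blocks, unit-level randomization with $p=1/2$, and the Lipschitz case with $L=1/2$.

**Proposition 2 (Hubs).** *Let $d\to\infty$.*

(i) *If $M=\lceil e^{d/200}\rceil$, then Assumption 2 below holds and $R(\omega)=O(M^{-1/2})$, which is polynomially small in $n$. Yet for the single population $y_i(a,e)=a(1+e)/2$, eventually*

$$
\min_h\mathrm{RMSE}(\hat\tau_h^{\rm HT})\ge1/17.
$$

(ii) *If $M=1$, then $B(0)\to0$, but $R(\omega)$ stays bounded away from zero.*

Part (i) shows that even oracle thresholds do not suffice, so a different estimator is needed. Part (ii) shows that the transport formula needs a condition on the network.

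## 3 Constructing the thresholds and weights

We describe the treated arm. For the control arm, exchange the roles of $0$ and $1$. Let $x_1,\dots,x_n:\{0,1\}^m\to[0,1]$ be any nondecreasing functions of the cluster assignments. Fix a probability $t$ and a margin $\varepsilon>0$, and put

$$
r=n^{-c\varepsilon},\qquad \Lambda=\log(n/r^2),\qquad\beta=\Lambda/r,
$$

where $c>0$ is specified in Appendix A.2.

**Thresholds.** For $h\in\mathbb R^n$, let the units compete with each other and with the option of selecting nobody:

$$
G_i(z)=\frac{e^{\beta(x_i(z)-h_i)}}{1+\sum_je^{\beta(x_j(z)-h_j)}}.
$$

Let $Z'$ be a Bernoulli($t$) assignment. The *frontier* $h(t)$ is the minimizer of the convex function

$$
\Phi(h)=\frac1\beta\,\mathbb E\log\Big(1+\sum_ie^{\beta(x_i(Z')-h_i)}\Big)+r\operatorname{avg}_ih_i .
$$

Its first-order condition says that every unit is selected equally often:

$$
\mathbb E\,G_i(Z')=r/n. \tag{1}
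$$

We call $\delta_i(t)=(1-h_i(t))_+$ the *gap* of unit $i$.

**Weights.** Now let $Z$ be a Bernoulli($t+\varepsilon$) assignment. Thin it by switching each treated cluster to control independently with probability $\varepsilon/(t+\varepsilon)$. The result $Z'\le Z$ is Bernoulli($t$). Define

$$
W_i(Z)=r^{-1}\,\mathbb E[\,G_i(Z')\mid Z\,].
$$

The thinning is only a computation and does not alter the experiment.

**Estimator.** Apply this construction to the fractional scores of arm $a$ with $t=p_a-\varepsilon$, so that $Z$ is the actual assignment. The *frontier estimator* is

$$
\hat\tau_F=\sum_iW_i^1z_iY_i-\sum_iW_i^0(1-z_i)Y_i .
$$

*Remark.* Both steps take polynomial time. For $r<1/2$ the minimizer lies in $[0,2]^n$. The gradient of $\Phi$ is $\beta$-Lipschitz, and one draw of $Z'$ gives an unbiased estimate of it with norm at most $2$. With high probability, polynomially many steps of projected stochastic gradient descent therefore achieve (1) to within $r^2/n$. Averaging over $\lceil r^{-4}\rceil$ thinnings adds at most $r^2$ to the variance of each arm. These approximations affect only the constants below.

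## 4 Theoretical Results

**Assumption 1 (Positivity).** *For some $\nu>0$, we have $2\nu\le p\le1-2\nu$.*

No lower bound is placed on exposure probabilities. Let $s_{ik}$ be the largest change in $x_i$ that switching cluster $k$ can cause. Call $q_k=\operatorname{avg}_is_{ik}$ the *load* of that cluster.

**Assumption 2 (No dominant clusters).** *For some $\kappa\in(0,1]$, the scores of each arm satisfy $\sum_kq_k^2\le n^{-\kappa}$.*

For fractional scores,

$$
s_{ik}\le\mathbf 1\{i\in\mathcal C_k\}+\sum_{j\in\mathcal C_k}w_{ij},\qquad\text{so}\qquad\sum_ks_{ik}\le2. \tag{2}
$$

It thus suffices that $\max_kq_k\le n^{-\kappa}/2$. Under unit-level randomization, this covers all large regular graphs and all graphs of maximum degree at most $n^{1-\kappa}/4$. The assumption cannot be weakened to $\sum_kq_k^2\to0$, because the graph in Proposition 2(ii) has $\sum_kq_k^2=O(1/\log n)$.

Throughout this section, both assumptions hold and $n\ge n_0$.

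**Theorem 1 (Exposure frontier).** *Let $x_1,\dots,x_n$ be nondecreasing scores, let $t\in[\nu,1-2\nu]$ and $0<\varepsilon\le\nu$, and put $h=h(t)$.*

(a) *Under treatment probability $t$,*

$$
\mathbb P\{x_i\ge h_i\text{ for some }i\}\le2r .
$$

(b) *Under treatment probability $t+\varepsilon$, the weights are nonnegative and $\mathbb EW_i=1/n$. For every assignment and every fixed $v\in[0,1]^n$,*

$$
\sum_{i:\ x_i<h_i-r}W_i\le r,\qquad\qquad \operatorname{Var}\Big(\sum_iW_iv_i\Big)\le r^2 .
$$

A classical sharp threshold statement would say that *some* unit reaches its threshold once the probability is raised. Part (b) says that the units which nearly do so can be weighted to represent the population in any fixed bounded characteristic.

Let $\varepsilon_n=2\eta_n/c$, the margin for which $r=(\log n)^{-2}$. We use this margin unless another is stated. For the fractional scores, define

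$$
D(\omega)=\sum_a\operatorname{avg}_i\ \omega\big(\delta_i^a(p_a-\varepsilon)\big).
$$

**Theorem 2 (Minimax error).**

(i) *For every modulus $\omega$, with $\rho_n=\eta_n+\omega(\eta_n)$,*

$$
D(\omega)-C\rho_n\ \le\ R(\omega)\ \le\ \sup_{y\in\mathcal Y(\omega)}\mathrm{RMSE}(\hat\tau_F)\ \le\ D(\omega)+C\rho_n .
$$

(ii) *In the Lipschitz case, for every $\varepsilon\in[\varepsilon_n,\nu]$,*

$$
L\,B(\varepsilon)-14\,n^{-c\varepsilon}\ \le\ R(\omega)\ \le\ L\,B(-\varepsilon)+16\,n^{-c\varepsilon}.
$$

*In particular, $|R(\omega)-L\,B(0)|\le C\eta_n$.*

The estimator does not depend on $\omega$, so neither the strength nor the smoothness of the interference has to be learned. It also meets the benchmark of Thiyageswaran et al. (2024), population by population, up to a vanishing term.

**Corollary 1 (Oracle thresholds).** *Let $y\in\mathcal Y(\omega)$ be nondecreasing in the exposure, with values in $[\gamma,1]$ for some $\gamma>0$. Then*

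$$
\mathrm{RMSE}(\hat\tau_F)\ \le\ \min_h\mathrm{RMSE}(\hat\tau^{\rm HT}_h)+C\big(\eta_n/\gamma+\omega(\eta_n)\big),
$$

*where the minimum is over all unit-specific thresholds.*

Those authors leave inference aside. The frontier gives valid intervals, and in the Lipschitz case their length cannot be improved even at favorable populations.

**Corollary 2 (Confidence intervals).** *The interval*

$$
\hat\tau_F\pm\big(D(\omega)+2\omega(r)+10r/\sqrt\alpha\big)
$$

*has coverage at least $1-\alpha$ on $\mathcal Y(\omega)$. In the Lipschitz case, take any interval with this coverage and any $y\in\mathcal Y(\omega)$ with $|y_i|\le1-L$ for all $i$. Under $y$, that interval has length at least $2D(\omega)-C\eta_n$ with probability at least $1-2\alpha-4r$.*

Theorem 1 also applies to a correctly specified exposure mapping. Let $x_i^1$ and $x_i^0$ be the indicators of disjoint nonempty events, increasing and decreasing respectively. Suppose that $y_i(z)\in[-1,1]$ is constant on each event and otherwise arbitrary. Let $R$ be the minimax error for the ATE in this model. Here $\sum_kq_k^2$ is the expected number of clusters on which the exposures of two random units both depend.

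Let $b_a(t)$ be the largest fraction $|U|/n$ such that, when arm $a$ has probability $t$,

$$
\mathbb P\{x_i^a=1\text{ for some }i\in U\}\le1/4 .
$$

**Corollary 3 (Monotone exposure mappings).** *For every $\varepsilon\in[\varepsilon_n,\nu]$,*

$$
\frac{b_1(p_1)+b_0(p_0)}{\sqrt2}\ \le\ R\ \le\ b_1(p_1-\varepsilon)+b_0(p_0-\varepsilon)+6\,n^{-c\varepsilon}.
$$

A sizeable subpopulation that is likely to contain no exposed unit plainly prevents consistent estimation. Up to a vanishing shift in $p$, Corollary 3 says that nothing else does.

## 5 Discussion

The frontier can be computed before the experiment is run. It shows which parts of each unit's dose-response the experiment will reach, and $B(0)$ ranks candidate clusterings by the bias that no analysis can remove. At this level of accuracy, the threshold need not be tuned to the outcomes.

Our remainders are additive, and we have not optimized the constants or run simulations. When $B(0)$ is near zero, as on bounded-degree graphs, the results give consistency but not the best rate. In that regime outcome-based tuning may still help.

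The lower bounds use heterogeneity. If all units share one dose-response and degrees are uneven, low-degree units can reveal what high-degree units cannot. Designs with strongly dependent clusters, such as randomized saturation designs, are also outside our results.

## References

- Armstrong, T. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica*.
- Aronow, P. and Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. *Annals of Applied Statistics*.
- Benjamini, I., Kalai, G. and Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publications Mathématiques de l'IHÉS*.
- Berry, S. (1994). Estimating discrete-choice models of product differentiation. *RAND Journal of Economics*.
- Borusyak, K., Hull, P. and Munro, E. (2026). Robust signal maximization in spillover experiments. arXiv:2607.18601.
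- Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.
- Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability*.
- Delarue, A. and Lobel, I. (2026). Minimax-optimal static estimators under interference. arXiv:2611.02048.
- Diaconis, P. and Saloff-Coste, L. (1996). Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability*.
- Eckles, D., Karrer, B. and Ugander, J. (2017). Design and analysis of experiments in networks: reducing bias from interference. *Journal of Causal Inference*.
- Fernique, X. (1976). Évaluations de processus gaussiens composés. In *Probability in Banach Spaces*. Springer.
- Gao, M. and Ding, P. (2023). Causal inference in network experiments: regression-based analysis and design-based properties. arXiv:2309.07476.
- Genevay, A., Cuturi, M., Peyré, G. and Bach, F. (2016). Stochastic optimization for large-scale optimal transport. *NeurIPS*.
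- Kahn, J., Kalai, G. and Linial, N. (1988). The influence of variables on Boolean functions. *FOCS*.
- Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.
- Kandiros, V., Pipis, C., Daskalakis, C. and Harshaw, C. (2024). The conflict graph design: estimating causal effects under arbitrary neighborhood interference. arXiv:2411.10908.
- Karwa, V. and Airoldi, E. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.
- Li, S. and Wager, S. (2022). Random graph asymptotics for treatment effect estimation under network interference. *Annals of Statistics*.
- Park, B. and Wager, S. (2026). Treatment effect estimation under convergent network interference. arXiv:2603.25032.
- Thiyageswaran, V., McCormick, T. and Brennan, J. (2024). Data-adaptive exposure thresholds for the Horvitz-Thompson estimator of the average treatment effect in experiments with network interference. arXiv:2405.15887.
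- Ugander, J., Karrer, B., Backstrom, L. and Kleinberg, J. (2013). Graph cluster randomization: network exposure to multiple universes. *KDD*.

## A Appendix

### A.1 Preliminaries

Give $\{0,1\}^m$ the Bernoulli($t$) product measure, with $t\in[\nu,1-\nu]$. Let $\hat g(A)$ denote the coefficients of $g$ in the orthonormal basis $\prod_{k\in A}(z_k-t)/\sqrt{t(1-t)}$.

The hypercontractive inequality for the biased cube follows by tensorizing Diaconis and Saloff-Coste (1996, Theorems 3.5 and A.2). It states that, for $u\ge0$,

$$
\sum_Ae^{-u|A|}\hat g(A)^2\le\|g\|_{1+e^{-2\lambda u}}^2,\qquad \lambda=\frac{1-2t}{\log((1-t)/t)},
$$

with $\lambda=1/2$ at $t=1/2$. We have $\lambda\ge\min(t,1-t)\ge\nu$ and $2/(1+e^{-2x})=1+\tanh x$. Hence, whenever $|g|\le1$,

$$
\sum_Ae^{-u|A|}\hat g(A)^2\le(\mathbb E|g|)^{1+\tanh(\nu u)}. \tag{3}
$$

**Lemma 1.** *Let $\delta_i^a\in[0,1]$. Suppose that, with probability at least $1-\zeta$, the fractional scores satisfy $x_i^a\le1-\delta_i^a$ for all $i$ and $a$. Then*

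$$
R(\omega)\ge\sum_a\operatorname{avg}_i\omega(\delta_i^a)-2\zeta .
$$

*Proof.* Let $S\le2$ denote the sum, and put

$$
y_i^\pm(a,e)=\pm(2a-1)\big(\omega(\delta_i^a)-\omega(|e-a|)\big)_+ .
$$

Both populations lie in $\mathcal Y(\omega)$ by subadditivity, and their effects are $\pm S$. On the stated event, a unit in arm $a$ has $|e_i-a|\ge\delta_i^a$. All observed outcomes are then zero under both populations. Since $(\hat\tau-S)^2+(\hat\tau+S)^2\ge2S^2$, we get $R(\omega)^2\ge(1-\zeta)S^2$. ∎

### A.2 Proof of Theorem 1

Let $\theta=1-\kappa/4$, define $u_0$ by $\tanh(\nu u_0)=\theta$, and set $c=\kappa/(16u_0)$. Since $\nu\le1/4$, we have $u_0\ge1$. Therefore $r\ge n^{-1/16}$ and $\Lambda\le2\log n$.

**Existence.** The function $\Phi$ is smooth and strictly convex. Since $x_i\ge0$,

$$
\Phi(h)\ge(1-r)\max_i(-h_i)_++\frac rn\max_i(h_i)_+ .
$$

So $\Phi$ has a unique minimizer, and this minimizer satisfies (1).

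**Part (a).** If $x_i\ge h_i$ for some $i$, then $\sum_jG_j\ge1/2$. By (1), $\mathbb E\sum_jG_j=r$, and Markov's inequality gives (a).

When $r<1/2$, part (a) forces $h_i>0$. Also $r/n=\mathbb EG_i\le e^{\beta(1-h_i)}$, so $h_i\le1+r$.

**Mean and location of the weights.** Equation (1) gives $\mathbb EW_i=1/n$. If $x_i(Z)<h_i-r$, then every thinning has $x_i(Z')<h_i-r$ by monotonicity. Then $G_i(Z')\le e^{-\Lambda}=r^2/n$, so $W_i(Z)\le r/n$. Summing over such $i$ proves the first inequality in (b).

**Influences.** Fix $v\in[0,1]^n$ and let $F=\sum_iG_iv_i$, which takes values in $[0,1]$. Let $z^+$ and $z^-$ agree except that cluster $k$ is treated in $z^+$ and not in $z^-$. The denominator of $G$ is no larger at $z^-$ than at $z^+$, so

$$
G_i(z^-)\ge G_i(z^+)e^{-\beta s_{ik}}\ge G_i(z^+)(1-\beta s_{ik}).
$$

For the same reason, the probability of selecting nobody is no smaller at $z^-$. Bounding the total variation distance between the two selection laws gives

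$$
|F(z^+)-F(z^-)|\le\beta\sum_iG_i(z^+)s_{ik}.
$$

Let $g_k=F-\mathbb E_kF$, where $\mathbb E_k$ averages over coordinate $k$ under Bernoulli($t$). Then $|g_k|\le1$. Using $t\,\mathbb EG_i(z^+)\le\mathbb EG_i=r/n$, we find

$$
\mathbb E|g_k|=2t(1-t)\,\mathbb E|F(z^+)-F(z^-)|\le2\beta rq_k=2\Lambda q_k. \tag{4}
$$

Thus the calibration (1) lets the load of a cluster control its influence, whatever the dependence among the scores.

**Variance.** Put $N(u)=\sum_{A\ne\emptyset}e^{-u|A|}\hat F(A)^2$. The function $g_k$ has coefficients $\hat F(A)\mathbf 1\{k\in A\}$. By (3), (4) and Hölder's inequality,

$$
N(u_0)\le\sum_k(2\Lambda q_k)^{1+\theta}\le4\Lambda^2\Big(\sum_kq_k\Big)^{1-\theta}\Big(\sum_kq_k^2\Big)^{\theta}.
$$

Since $\sum_kq_k\le m\le n$, Assumption 2 bounds this by $4\Lambda^2n^{-\kappa/2}$. For $n\ge n_0$, that is at most $n^{-\kappa/4}$. As $N(0)\le1$ and $\varepsilon\le u_0$, Hölder's inequality also gives

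$$
N(\varepsilon)\le N(u_0)^{\varepsilon/u_0}\le n^{-\kappa\varepsilon/(4u_0)}=r^4 .
$$

The pairs $(Z'_k,Z_k)$ are independent across $k$, with squared correlation

$$
\varrho^2=\frac{t(1-t-\varepsilon)}{(t+\varepsilon)(1-t)}\le1-\varepsilon\le e^{-\varepsilon}.
$$

Conditioning on $Z$ sends the basis function of $Z'$ indexed by $A$ to $\varrho^{|A|}$ times the corresponding basis function of $Z$. Therefore

$$
\operatorname{Var}\Big(\sum_iW_iv_i\Big)=r^{-2}\sum_{A\neq\emptyset}\varrho^{2|A|}\hat F(A)^2\le r^{-2}N(\varepsilon)\le r^2 .\qquad∎
$$

### A.3 Proof of Theorem 2

Take $\varepsilon\in[\varepsilon_n,\nu]$, so that $r\le(\log n)^{-2}$. Write $h_i^a,\delta_i^a$ for the thresholds and gaps at $p_a-\varepsilon$. Write $\tilde h_i^a,\tilde\delta_i^a$ for those at $p_a$. We omit $a$ when the arm is fixed.

**Lemma 2.** *For the fractional scores of arm $a$ and $t\in\{p_a-\varepsilon,p_a\}$:*

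1. $h_i(t)>r$ *for all $i$;*
2. $B_a(t+\varepsilon)-3r\le\operatorname{avg}_i\delta_i(t)\le B_a(t)+2r$;
3. $0\le B_a(t)-B_a(t+\varepsilon)\le2\varepsilon/\nu$;
4. $\operatorname{avg}_i(\delta_i-\tilde\delta_i)_+\le4\varepsilon/\nu+9r$.

*Proof.* *Claim 1.* Theorem 1(a) gives $\nu^2\le t^2\le\mathbb Ex_i\le h_i(t)+2r$. For $n\ge n_0$ we have $3r<\nu^2$.

*Claim 2.* Under any coupling at probability $t$, we have $x_I\le1-\delta_I(t)$ outside an event of probability at most $2r$. This gives the upper bound.

At probability $t+\varepsilon$, Theorem 1(b) gives

$$
\mathbb E\sum_iW_ix_i\ge1-\operatorname{avg}_i\delta_i(t)-2r .
$$

Assign to $(i,z)$ the mass $\mathbb P(z)W_i(z)/\max\{1,\sum_jW_j(z)\}$. Its marginals are dominated by the uniform law and by the design, so it can be completed to a coupling. The division removes total mass $\mathbb E(\sum_jW_j-1)_+\le r$. This gives the lower bound.

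*Claim 3.* Independently adding clusters to arm $a$ turns a coupling at $t$ into one at $t+\varepsilon$, without lowering $x_I$. Thinning does the reverse. By (2), it lowers $\mathbb Ex_I$ by at most $2\varepsilon/(t+\varepsilon)$.

*Claim 4.* Let $U=\{i:h_i-r\ge\tilde h_i\}$. Under the actual design, with probability at least $1/2$, every $i\in U$ has $x_i<\tilde h_i\le h_i-r$. On that event $\sum_{i\in U}W_i\le r$. This sum has mean $|U|/n$ and variance at most $r^2$, so $|U|/n\le3r$.

Outside $U$ we have $\tilde\delta_i\le\delta_i+r$. Hence $\operatorname{avg}_i(\tilde\delta_i-\delta_i)_+\le4r$. Claims 2 and 3 give $\operatorname{avg}_i(\delta_i-\tilde\delta_i)\le4\varepsilon/\nu+5r$. Adding these two inequalities proves Claim 4. ∎

**Upper bound.** Consider the treated arm, and let $\mu=\operatorname{avg}_iy_i(1,1)$. If $x_i\ge h_i-r$, then $z_i=1$ by Claim 1, and $1-e_i\le\delta_i+r$. So

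$$
|z_iY_i-y_i(1,1)|\le v_i:=\omega(\delta_i+r). \tag{5}
$$

The remaining units have total weight at most $r$. It follows that

$$
\Big|\sum_iW_iz_iY_i-\mu\Big|\le\operatorname{avg}_iv_i+2r+\Big|\sum_iW_iv_i-\operatorname{avg}_iv_i\Big|+\Big|\sum_iW_iy_i(1,1)-\mu\Big| .
$$

By Theorem 1(b), the last two terms have $L^2$ norms at most $r$ and $2r$. For the second, split $y_i(1,1)$ into its positive and negative parts. Adding the two arms gives

$$
|\hat\tau_F-\tau|\le\sum_a\operatorname{avg}_iv_i^a+\Xi\le D(\omega)+2\omega(r)+\Xi,\qquad\|\Xi\|_2\le10r. \tag{6}
$$

**Lower bound.** Theorem 1(a) and Lemma 1, with $\zeta=4r$, give

$$
R(\omega)\ge\tilde D-8r,\qquad\tilde D=\sum_a\operatorname{avg}_i\omega(\tilde\delta_i^a). \tag{7}
$$

By subadditivity, Jensen's inequality and Claim 4,

$$
\tilde D\ge D(\omega)-2\omega(4\varepsilon/\nu+9r). \tag{8}
$$

Taking $\varepsilon=\varepsilon_n$ in (6)–(8) proves (i), because $\omega(C\eta_n)\le C\omega(\eta_n)$ for $C\ge1$.

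In the Lipschitz case, Claim 2 gives $D(\omega)\le LB(-\varepsilon)+4r$ and $\tilde D\ge LB(\varepsilon)-6r$. Substituting these into (6) and (7) proves the display in (ii). Its last assertion follows from Claim 3 with $\varepsilon=\varepsilon_n$. ∎

### A.4 Proofs of Corollaries 1, 2 and 3

*Proof of Corollary 1.* For $\delta\in[0,1]$, let $u_i^a(\delta)=|y_i(a,a)-y_i(a,|a-\delta|)|$. This function is nondecreasing, is bounded by $1$, and has modulus $\omega$. Put $S=\sum_a\operatorname{avg}_iu_i^a(\tilde\delta_i^a)\le2$.

In (5) we may take $v_i^a=u_i^a(\delta_i^a+r)$. Then (6), Claim 4 and Jensen's inequality give

$$
\mathrm{RMSE}(\hat\tau_F)\le S+C\rho_n .
$$

It remains to show that $\mathrm{RMSE}(\hat\tau_h^{\rm HT})\ge S-C\sqrt r/\gamma$ for every choice of thresholds. We may assume that this RMSE is at most $2$, so that $\|\hat\tau_h^{\rm HT}\|_2\le3$.

Let $\bar f^a=\operatorname{avg}_if_i^a$. Let $\mathcal B_a$ be the event that $x_i^a\ge\tilde h_i^a$ for some $i$, and put $m_a=\mathbb E[\bar f^a\mathbf 1_{\mathcal B_a}]$. Harris's inequality says that, under a product measure, functions that are monotone in opposite directions have nonpositive covariance. It gives $\mathbb E[\bar f^{1-a}\mathbf 1_{\mathcal B_a}]\le\mathbb P(\mathcal B_a)\le2r$.

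Since $|\hat\tau_h^{\rm HT}|\ge\gamma\bar f^a-\bar f^{1-a}$, Cauchy–Schwarz yields

$$
\gamma m_a-2r\le\mathbb E\big[|\hat\tau_h^{\rm HT}|\mathbf 1_{\mathcal B_a}\big]\le3\sqrt{2r}.
$$

Outside $\mathcal B_a$, every unit in arm $a$ has $|e_i-a|\ge\tilde\delta_i^a$. By monotonicity of the outcomes,

$$
\tau-\mathbb E\hat\tau_h^{\rm HT}=\sum_a\operatorname{avg}_i\mathbb E\big[f_i^a\,|Y_i-y_i(a,a)|\big]\ge S-m_0-m_1 .
$$

Finally, $\sqrt r\le\eta_n$. ∎

*Proof of Corollary 2.* Coverage follows from (6) and Markov's inequality applied to $\Xi^2$.

For the lower bound, let $y^\pm$ equal $y$ where $|e-a|\ge\tilde\delta_i^a$. Elsewhere put

$$
y_i^\pm(a,e)=y_i(a,|a-\tilde\delta_i^a|)\pm(2a-1)L\big(\tilde\delta_i^a-|e-a|\big).
$$

Both populations lie in $\mathcal Y(\omega)$, and their effects differ by $2\tilde D$. Outside an event of probability at most $4r$, they produce the same data as $y$. Under $y$, the interval therefore contains both effects with probability at least $1-2\alpha-4r$. Now apply (8). ∎

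*Proof of Corollary 3.* Let $U_a$ attain $b_a(p_a)$. Give each $i\in U_a$ the outcome $\pm(2a-1)$ when $x_i^a=1$, and let all other outcomes be zero. With probability at least $1/2$, only zeros are observed. The argument of Lemma 1 gives the lower bound.

For the upper bound, fix an arm and apply Theorem 1 with $t=p_a-\varepsilon$. Let $U=\{i:h_i\le1\}$. Part (a) gives $|U|/n\le b_a(t)$, because $2r\le1/4$.

Estimate the mean of the arm by $\sum_{i\notin U}W_ix_iY_i$. Unexposed units outside $U$ have $x_i<h_i-r$, so their total weight is at most $r$. The estimate is thus within $r$ of $\sum_{i\notin U}W_iy_i(a\mathbf 1)$. This sum has standard deviation at most $2r$ and bias at most $|U|/n$. Adding the two arms completes the proof. ∎

### A.5 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* (i) Put $K=\Delta\log n$, and fix a unit and an arm. Let $h$ and $h^*$ be the largest numbers whose upper tail probabilities under the law of $x$ are at least $K/n$ and $1/(Kn)$, respectively. We first show that $h^*-h\to0$ uniformly over units.

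Choose $u\to0$ so that $\vartheta:=\tanh(\nu u)=4\log K/\log n$. Let $E=\{x\ge h^*\}$. Draw an assignment conditionally on $E$, and then resample each cluster with probability $1-e^{-u/2}$. By (3), the resulting law has a density $f$ with

$$
\mathbb Ef^2\le\mathbb P(E)^{\vartheta-1}\le(Kn)^{1-\vartheta}.
$$

By (2), $\mathbb E[fx]\ge h^*-u$. Since $\mathbb P\{x>h\}<K/n$, Cauchy–Schwarz gives

$$
\mathbb E[fx]\le h+Kn^{-\vartheta/2}=h+1/K .
$$

Hence $0\le h^*-h\le u+1/K$.

With probability at least $1-2/K$, no score exceeds its value of $h^*$. Lemma 1 now gives the lower bound.

For the upper bound, note that $h>0$ for large $n$, because $\mathbb P\{x>0\}\ge\nu^2$. So the Horvitz-Thompson event is $\{x\ge h\}$, and the bias is at most $\sum_a\operatorname{avg}_i\omega(1-h_i^a)$. Each term $f_i^aY_i$ has second moment at most $n/K$ and is correlated with at most $\Delta$ terms of its arm. Each arm therefore has variance at most $\Delta/K\to0$.

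(ii) If $d\le\log^2n$, apply (i) with $\Delta=(d+1)^2$. In the treated arm, the Chernoff bound gives $h\le e_+$. Let $j/d$ be the largest multiple of $1/d$ in $[e_-,e_+]$, which exists for large $n$. Then

$$
\mathbb P\{z_i=1,\ e_i=j/d\}\ge\frac{p\,e^{-d\,\mathrm{KL}(j/d\,\|\,p)}}{d+1}\ge\frac1{Kn},
$$

so $h^*\ge j/d$. If $e_+=1$, then $j/d=1$. Otherwise $d>\log n/\log(1/p)$, and $j/d=e_+-o(1)$. Hence $h=e_++o(1)$. The control arm is symmetric.

If $d>\log^2n$, then $e_\pm\to p$. By Hoeffding's inequality, all exposures lie within $(\log n)^{-1/2}$ of $p$ with probability at least $1-2/n$. Lemma 1 gives the lower bound. The Horvitz-Thompson estimator with zero thresholds is within $o(1)$, in $L^2$, of $\operatorname{avg}_i[y_i(1,p)-y_i(0,p)]$. This gives the upper bound. ∎

*Proof of Proposition 2.* A block has $J=\binom{4d}{d}$ followers, so $n=M(J+4d)$ and $\log n$ is of order $d$. A hub has load at most $(1+J/(4d))/n$, and a follower has load at most $2/n$. Thus $\sum_kq_k^2=O(1/(Md))$, which verifies Assumption 2 in case (i).

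With probability at least $1-2e^{-d/2}$, a given block contains a follower with $x_i^a=1$. Indeed, more than $d$ of its hubs are in arm $a$ except with probability $e^{-d/2}$. In that case more than $d$ followers have all their hubs in arm $a$, and each is itself in that arm with probability $1/2$. By symmetry, a uniformly chosen follower with $x_i^a=1$ is uniform among the followers of the block. This shows that $B(0)\to0$ in both cases.

(i) In each block and arm, average the outcomes of the followers with $x_i^a=1$, using zero if there are none. Then average over the independent blocks and subtract the arms. The error is $O(M^{-1/2}+e^{-d/2}+d/J)=O(M^{-1/2})$.

Now fix any thresholds and take $y_i(a,e)=a(1+e)/2$. Let $\mu_i=\mathbb E[f_i^1e_i]$. If the average of $\mu_i$ over all followers is at most $7/8$, then the absolute bias is at least $MJ/(16n)\ge1/17$.

Otherwise, in at least half of the blocks the followers' average of $\mu_i$ is at least $3/4$. In such a block, let $\bar f$ be the followers' average of $f_i^1$, and let $T\le4d$ be the number of treated hubs. The function $\bar f$ is a probability density, under which $T$ has mean at least $3d/4+3d/2=9d/4$. So the event $\{T\ge17d/8\}$ has probability at least $1/15$ under $\bar f$. Under the design, its probability is at most $e^{-d/128}$. Cauchy–Schwarz gives

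$$
\mathbb E\bar f^{\,2}\ge e^{d/128}/225 .
$$

The contribution of this block to $\hat\tau_h^{\rm HT}$ is at least $J\bar f/(2n)$ and has mean at most $1/M$. Summing over independent blocks, the variance is at least a constant times $e^{d/128}/M$, which tends to infinity.

(ii) Give the hubs independent standard normal variables $\xi_j$, and give them outcome zero. For a follower $i$, put

$$
g_i=d^{-1/2}\sum_{j\sim i}\xi_j,\qquad y_i(a,e)=\Psi(g_i+\sigma e),
$$

where $\Psi$ is the standard normal distribution function and $\sigma\in\{0,1/4\}$. These populations lie in $\mathcal Y(\omega)$.

Given the assignment, the data are a function of the $4d$ variables $\xi_j+\sigma z_j/\sqrt d$. The two mean vectors are at distance at most $1/2$, so the two laws of the data are within $1/4$ in total variation.

If $\sigma=0$, then $\tau=0$. If $\sigma=1/4$, Markov's inequality shows that, with probability at least $0.9$, at least half of the $g_i$ lie in $[-2,2]$. In that case $\tau$ exceeds an absolute constant $c_0>0$. For any estimator, the probabilities of an error of at least $c_0/2$ under the two priors therefore sum to at least $0.65$. Hence $R(\omega)$ is bounded away from zero. ∎
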